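# The Gain from Regularization in Classical State Masking over Entanglement-Breaking Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical communication over a quantum channel whose classical state is known non-causally to the encoder and must be masked from the decoder. Pereg, Deppe and Boche gave a regularized capacity formula, which reduces to its first term for measurement channels. We determine how small that term can be when the output has dimension $d$ and the channel is entanglement breaking for at least one value of the state. If the zero-leakage capacity is $R_0$ nats, then the first term is at least $(R_0e^{R_0}-e^{R_0}+1)/d$. For rates between $1$ and $\ln d$, explicit channels with classical inputs show that this is tight up to a universal factor. For fixed $k$ and $\varepsilon$, we also construct classical-input channels whose first $k$ terms are at most $\varepsilon$ at every leakage level, although the rate $\ln d-O(\ln\ln d)$ is achievable with exactly zero leakage. A loss of order $\ln\ln d$ is necessary.

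## I. Introduction

A transmitter that adapts to the state of a channel may reveal that state to its receiver. Merhav and Shamai [2] quantified this effect by adding a masking requirement to the Gel'fand–Pinsker problem [3]. Alice knows the state sequence, and she must send a message to Bob while limiting what he learns about that sequence. For classical channels, the tradeoff between rate and leakage has a single-letter description.

Pereg, Deppe and Boche extended masking to quantum channels, first for quantum messages [4] and then for classical messages [1]. The characterization in [1] is a regularized formula. For measurement channels with classical channel side information (CSI), its first term suffices.

The natural next cases are classical-quantum (c-q) channels and, more generally, entanglement-breaking channels. Without a channel state, their capacity is single-letter [6,7]. The known failures of additivity for the Holevo information [8,9] use entangled inputs, which a c-q channel cannot exploit. One might therefore expect the first term to be exact for these channels, or at least a good approximation.

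In this paper, we find how far it can be from the zero-leakage capacity. We consider channels governed by a classical random parameter, at least one value of which gives an entanglement-breaking channel. All rates are in nats, and $d$ is the output dimension.

1. The first term is the relative-entropy radius of the set of output states that Alice can produce under every parameter value. We prove that the zero-leakage capacity $R_0$ is at most the max-relative-entropy radius of the same set. It follows that the first term is at least $(R_0e^{R_0}-e^{R_0}+1)/d$.
2. For every rate $R\in[1,\ln d]$, we give a c-q channel that achieves $R$ with no leakage and has first term $O(Re^R/d)$. Thus the bound is tight up to a constant factor. In particular, the largest capacity compatible with a first term of one nat is $\ln d-\ln\ln d+O(1)$.
3. At the cost of a further $O(\ln\ln d)$ in rate, the gap persists for any fixed number of terms, even if those terms are allowed unlimited leakage.

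The main example is a memory with defects, in the spirit of [13]. An input letter prepares a pure state unless it belongs to a small defect set known to Alice. An output state that can be prepared despite every possible defect set is almost maximally mixed. Over $K$ uses, however, Alice faces only $K$ defect sets, and she can avoid them all while sending $K$ copies of one random vector. These copies lie in the symmetric subspace, which is small enough to carry information.

Several ingredients are borrowed. Symmetric states that look uninformative to local tests are familiar from data hiding [14]. Phase states with bounded independence appear in the study of pseudorandom states [15]. The supports of distributions with bounded independence were studied by Austrin and Håstad [16]. Our second construction uses a Nisan–Wigderson design [17], and our converse uses the relation between collision entropy and the pretty good measurement [21].

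## II. Definitions and Related Work

### A. Notation, States, and Information Measures

Logarithms are natural, all alphabets and dimensions are finite, and $[n]=\{1,\dots,n\}$. We write $\pi=\mathbb 1/d$. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert–Schmidt norms. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy.

For a nonempty compact convex set $\mathcal O$ of states, define

$$\chi(\mathcal O)=\min_{\sigma}\max_{\omega\in\mathcal O}D(\omega\|\sigma),\qquad 
\chi_{\max}(\mathcal O)=\ln\min\{\operatorname{Tr}\Omega:\ \Omega\succeq\omega\ \text{ for all }\omega\in\mathcal O\}.$$

The first quantity equals the largest Holevo information of an ensemble in $\mathcal O$ [18]. The second is the max-relative-entropy radius of $\mathcal O$ [19].

### B. Quantum Channel

A *random-parameter channel* $\mathcal N$ consists of channels $\mathcal N^{(s)}_{A\to B}$, $s\in\mathcal S$, and a distribution $q$ with full support on $\mathcal S$. The parameter sequence $S^n$ is i.i.d. In the notation of [1], this is the case $E_0\equiv E\equiv C\equiv S$.

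Let $\mathcal O_s$ be the set of output states of $\mathcal N^{(s)}$. The *common output set* is

$$\mathcal O=\bigcap_{s\in\mathcal S}\mathcal O_s .$$

A channel is *entanglement breaking* if its output is always separable from any reference system. We call $\mathcal N$ a *c-q channel* if every $\mathcal N^{(s)}$ measures its input in one fixed basis and prepares a state according to the outcome. Its input is then a classical letter.

### C. Coding

We use the codes of [1]. Alice measures her CSI with outcome $V$, and prepares $A^n$ according to $V$ and a uniform message $M$. Bob measures $B^n$ to estimate $M$. The leakage rate is $\frac1nI(S^nV;B^n)$.

The capacity-leakage function $\mathbb C(\mathcal N,L)$ is the supremum of rates achievable with vanishing error and leakage rate at most $L+o(1)$. We say that $R$ is achievable with *perfect masking* if every smaller rate is achievable with $I(S^nV;B^n)=0$ at each blocklength.

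The $k$th term of the regularized formula is

$$\mathsf C_k(\mathcal N,L)=\frac1k\sup\big\{I(X;B^k)-I(X;S^k):\ I(S^k;XB^k)\le kL\big\},\tag{1}$$

where the supremum is over conditional distributions $p_{X|S^k}$ and input states $\varphi^{x,s^k}_{A^k}$.

*Remark 1.* The formula displayed in [1] indexes the input states by $x$ alone. We allow dependence on $s^k$ as well, as Example 1 of [1] requires. That formula also optimizes over a measurement of the CSI. By data processing, a noisy observation of $S^k$ cannot give more than (1). Hence our upper bounds on $\mathsf C_k$ hold for either form, while our lower bounds refer to (1).

### D. Related Work

**Theorem 1** (see [1, Theorem 3 and Corollary 4]). The capacity-leakage function is given by the regularization of (1). If every $\mathcal N^{(s)}$ is a measurement channel with outcomes in one fixed basis, then $\mathbb C(\mathcal N,L)=\mathsf C_1(\mathcal N,L)$.

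Our proofs do not use this theorem. Without a masking requirement, Boche, Cai and Nötzel [5] obtained regularized formulas for c-q channels with non-causal CSI, and left their single-letterization open. Tikku, Berta and Renes [12] showed non-additivity with classical inputs for wiretap channels.

For channels without a state, Hastings [8] disproved additivity of the Holevo information, and Wang [9] obtained unbounded gaps. These examples are not entanglement breaking, by [7]. Detecting a positive quantum capacity can require arbitrarily many uses [10], and Xiao [11] showed that the quantum capacity is uncomputable. Our question is quantitative: we seek matching bounds on the gain from regularization at a given output dimension.

## III. Main Results

Let $\mathfrak E_d$ be the class of random-parameter channels with output dimension $d$ such that $\mathcal O\neq\emptyset$ and at least one $\mathcal N^{(s)}$ is entanglement breaking. There is no restriction on the input dimension or on $|\mathcal S|$.

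**Theorem 2.**

1. Let $\mathcal N\in\mathfrak E_d$ and $R_0=\mathbb C(\mathcal N,0)$. Then

$$\mathsf C_1(\mathcal N,0)=\chi(\mathcal O)\le R_0\le\chi_{\max}(\mathcal O),\tag{2}$$

and

$$\mathsf C_1(\mathcal N,0)\ \ge\ \frac{R_0e^{R_0}-e^{R_0}+1}{d}.\tag{3}$$

2. There is a universal constant $c$ such that, for every $d$ and every $R\in[1,\ln d]$, some c-q channel $\mathcal N\in\mathfrak E_d$ achieves $R$ with perfect masking and satisfies

$$\mathsf C_1(\mathcal N,0)\le c\,\frac{Re^R}{d},\qquad \chi_{\max}(\mathcal O)\le R+c .$$

The proof is given in Appendix B.

*Remark 2.* For $R\ge1$ we have $Re^R-e^R+1\ge Re^{R-1}$. Hence, for $1\le R\le\ln d$, the smallest first term among channels in $\mathfrak E_d$ of capacity at least $R$ is $\Theta(Re^R/d)$. Part 2 also shows that the upper bound in (2) is attained on these channels within an additive constant.

The channel behind part 2 is the following.

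**Example 1.** Fix $1\le K\le d$. The input alphabet is $\{\pm1\}^d$. The parameter $s$ is uniform over all subsets of $\{\pm1\}^d$ of size at most $e^{-6K}2^d$. On input $z$, the channel outputs $\pi$ if $z\in s$, and otherwise outputs

$$|\psi_z\rangle=\frac1{\sqrt d}\sum_{u=1}^d z_u|u\rangle .$$

We will show that

$$\mathsf C_1(\mathcal N,0)=O\!\left(\frac{K\ln 2K}{d}\right),\qquad \mathbb C(\mathcal N,0)=\ln K+O(1).$$

Already for $K=2$, the first term is $O(1/d)$, whereas coding over pairs of uses achieves $\frac12\ln\frac{2d}{d+1}$.

In Example 1, a fixed input rarely meets a defect, so the example says little about positive leakage. The next theorem removes this restriction and covers any number of terms.

**Theorem 3.** Let $d\ge2$, $k\ge1$ and $0<\varepsilon\le1$, and put $b=\lceil 10k\ln(ed)/\varepsilon\rceil$. There is a c-q channel $\mathcal N\in\mathfrak E_d$ such that

$$\mathsf C_j(\mathcal N,\infty)\le\varepsilon/j\qquad\text{for all }j\le k,$$

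and the rate $\max\{0,\ \ln d-9\ln b-8\}$ is achievable with perfect masking.

The proof is given in Appendix C. For example, take $k=d^{o(1)}$ and $\varepsilon=1/\ln d$. Then the first $k$ terms vanish as $d\to\infty$, uniformly in $L$, while $\mathbb C(\mathcal N,L)=(1-o(1))\ln d$ for every $L\ge0$.

**Corollary 4.**

1. Uniformly for $3/d\le\varepsilon\le\ln d$,

$$\sup\{\mathbb C(\mathcal N,0):\ \mathcal N\in\mathfrak E_d,\ \mathsf C_1(\mathcal N,0)\le\varepsilon\}=\ln(d\varepsilon)-\ln\ln(d\varepsilon)+O(1).$$

2. For fixed $k$ and $\varepsilon\in(0,1]$, as $d\to\infty$,

$$\sup\{\mathbb C(\mathcal N,0):\ \mathcal N\in\mathfrak E_d,\ \mathsf C_j(\mathcal N,\infty)\le\varepsilon\ \text{ for all }j\le k\}=\ln d-\Theta(\ln\ln d).$$

Part 1 follows from Theorem 2, since the solution of $Re^R=y$ is $\ln y-\ln\ln y+O(1)$ for $y\ge3$. In part 2, the lower bound is Theorem 3. The upper bound follows from part 1, because $\mathsf C_1(\mathcal N,0)\le\mathsf C_1(\mathcal N,\infty)$.

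## IV. Summary and Concluding Remarks

The single-letter theorem of [1] for measurement channels does not extend to c-q channels, even approximately. In the class $\mathfrak E_d$, the first term guarantees only about $\ln R_0$ plus $R_0-\ln d$ on the logarithmic scale. That is, it can be as small as a constant times $R_0e^{R_0}/d$, and no smaller, whenever $R_0\ge1$.

The two sides of this statement use different leakage criteria, each the more demanding one for its purpose. The converse holds for all codes with vanishing leakage rate, including those with entangled inputs. The constructions use classical inputs and leak nothing.

Three questions remain. We do not claim that (3) is tight when $R_0$ tends to zero. We do not know the corresponding law when no $\mathcal N^{(s)}$ is entanglement breaking. Finally, our examples have very large alphabets, and the channel in Theorem 3 is chosen at random. Small explicit examples would be of interest.

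## Appendix A: Information Theoretic Tools

### 1. Entropy Inequalities

We use the following standard facts.

* For states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, monotonicity of the sandwiched Rényi divergence in its order [20] gives

$$D(\rho\|\sigma)\le\ln\operatorname{Tr}[\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}].\tag{4}$$

* For distributions $P,P'$, an event $\mathcal E$ and $\lambda>0$, the variational formula for relative entropy gives

$$\lambda P(\mathcal E)\le D(P\|P')+(e^\lambda-1)P'(\mathcal E).\tag{5}$$

* By the Alicki–Fannes–Winter inequality [22], $|I(F;B)_\rho-I(F;B)_\sigma|\le f_d(\|\rho-\sigma\|_1)$. Here $f_d$ is bounded, tends to zero at zero, and depends only on $d=\dim B$.

### 2. Random Signs

Let $z$ be uniform on $\{\pm1\}^d$. The Hanson–Wright inequality [23], applied to the real part of $W$, gives a universal $c_0$ such that, for every Hermitian $W$ and every $K\ge1$,

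$$\Pr\Big(z^TWz>\operatorname{Tr}W+c_0\big(\sqrt K\|W\|_2+K\|W\|\big)\Big)\le e^{-6K}.\tag{6}$$

A distribution on sign vectors is *$t$-wise uniform* if every product of between $1$ and $t$ distinct coordinates has mean zero. Polynomials of degree at most $t$ then have the same mean as under the uniform distribution. The next two lemmas are versions of results in [16]. We include their proofs.

**Lemma 5.** If $\mathcal D\subset\{\pm1\}^d$ has uniform measure less than $9^{-t}/4$, then its complement supports a $t$-wise uniform distribution.

*Proof.* Otherwise, by separation of convex sets, there is a polynomial $f$ of degree at most $t$ and mean zero that is negative outside $\mathcal D$. Bonami's lemma [24, Chapter 9] states that $\mathbb Ef^4\le9^t(\mathbb Ef^2)^2$. With Hölder's inequality, it gives $\mathbb E|f|\ge3^{-t}(\mathbb Ef^2)^{1/2}$. On the other hand,

$$\mathbb E|f|=2\,\mathbb Ef_+\le2\Pr(\mathcal D)^{1/2}(\mathbb Ef^2)^{1/2}.$$

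Hence $\Pr(\mathcal D)\ge9^{-t}/4$, a contradiction. ∎

**Lemma 6.** Let $z_1,\dots,z_J$ be independent uniform sign vectors of a common length. Let $\mu$ be the number of products of between $1$ and $t$ distinct coordinates. With probability at least $1-8\mu^2/J$, these vectors support a $t$-wise uniform distribution.

*Proof.* Let $v_j\in\{\pm1\}^\mu$ list these products at $z_j$. Put $\bar v=\frac1J\sum_jv_j$ and $\Sigma=\frac1J\sum_jv_jv_j^T$. Then $\mathbb E|\bar v|^2=\mu/J$ and $\mathbb E\|\Sigma-\mathbb 1\|_2^2\le\mu^2/J$.

By Markov's inequality, with the stated probability we have $|\bar v|<1/(2\sqrt\mu)$ and $\|\Sigma-\mathbb 1\|\le1/2$. The weights $w_j=1-v_j^T\Sigma^{-1}\bar v$ are then positive, and $\sum_jw_jv_j=0$. Normalizing them gives the distribution. ∎

### 3. Perfect Masking

**Lemma 7.** Let $\{p(x),\sigma_x\}$ be an ensemble on $B^K$. Suppose that each $\sigma_x$ is an output of $\mathcal N^{(s_1)}\otimes\dots\otimes\mathcal N^{(s_K)}$ for every $s^K$. Then $\frac1KI(X;B^K)$ is achievable with perfect masking.

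In particular, suppose that the average state is $\pi^{\otimes K}$ and that each $\sigma_x$ has rank at most $\binom{\nu+K-1}{K}$. Then the rate

$$\ln\frac{dK}{e(\nu+K)}\tag{7}$$

is achievable with perfect masking.

*Proof.* Alice reads $V=S^n$ and uses a code for the memoryless channel $x\mapsto\sigma_x$, as given by the Holevo–Schumacher–Westmoreland theorem [6]. In each block, she selects an input that produces the required $\sigma_x$. An incomplete final block is filled with the beginning of a fixed dummy block. The output given the message does not depend on $S^n$, so the leakage is zero.

The bound (7) follows from $\binom{\nu+K-1}{K}\le(e(\nu+K)/K)^K$. ∎

## Appendix B: Proof of Theorem 2

### Part 1

#### 1. Direct Part

Suppose that $I(S;XB)=0$. For each $x$, the output state given $(x,s)$ does not depend on $s$, so it lies in $\mathcal O$. Thus $\mathsf C_1(\mathcal N,0)\le\chi(\mathcal O)$.

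Conversely, every ensemble in $\mathcal O$ can be produced with $X$ independent of $S$. This gives $\mathsf C_1(\mathcal N,0)=\chi(\mathcal O)$, and Lemma 7 gives $\chi(\mathcal O)\le R_0$.

#### 2. Converse Part

Label the parameter values so that $\mathcal N^{(0)}$ is entanglement breaking. Fix a positive definite $\Omega$ with $\Omega\succeq\omega$ for all $\omega\in\mathcal O$. It suffices to prove $R_0\le\ln\operatorname{Tr}\Omega$. Put

$$g(\omega)=\|\Omega^{-1/2}\omega\,\Omega^{-1/2}\|,$$

and let $\widehat{\mathcal O}_s$ be the cone of nonnegative multiples of states in $\mathcal O_s$.

*A stability estimate.* For every $\eta>0$ there is a $\kappa$ such that all tuples $\omega^s\in\widehat{\mathcal O}_s$, $s\in\mathcal S$, satisfy

$$g(\omega^0)\le(1+\eta)\operatorname{Tr}\omega^0+\kappa\sum_s\|\omega^s-\omega^0\|_1.\tag{8}$$

By homogeneity, it is enough to consider the compact set of tuples with $\sum_s\operatorname{Tr}\omega^s=1$ and $g(\omega^0)\ge(1+\eta)\operatorname{Tr}\omega^0$. If the last sum in (8) vanished on this set, then $\omega^0$ would be a positive multiple of a state in $\mathcal O$. This would give $g(\omega^0)\le\operatorname{Tr}\omega^0$, a contradiction. The sum is therefore bounded away from zero, while $g$ is bounded. This proves (8).

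*A bound for one use.* Let $F$ be a system of any finite dimension. For each $s$, let $\sigma^s_{FB}$ be an output state of $\mathrm{id}_F\otimes\mathcal N^{(s)}$, and set $\zeta=\sum_s\|\sigma^s-\sigma^0\|_1$. We claim that

$$I(F;B)_{\sigma^0}\le\ln\operatorname{Tr}\Omega+\eta+\kappa\zeta.\tag{9}$$

Since $\sigma^0$ is separable, we can write $\sigma^0=\sum_a\tau_a\otimes\rho_a$, with $\tau_a\succeq0$ and states $\rho_a$. Define

$$\tau=\sum_a\tau_a,\qquad \Lambda_a=\tau^{-1/2}\tau_a\tau^{-1/2},\qquad \omega_a^s=\operatorname{Tr}_F[(\Lambda_a\otimes\mathbb 1)\sigma^s],$$

with inverses taken on the support. Measuring $F$ commutes with the channel, so $\omega_a^s\in\widehat{\mathcal O}_s$. Moreover, $\sum_a\operatorname{Tr}\omega_a^0=1$. Since $\sum_a\Lambda_a\preceq\mathbb 1$, we also have

$$\sum_a\|\omega_a^s-\omega_a^0\|_1\le\|\sigma^s-\sigma^0\|_1 .$$

Now use $I(F;B)_{\sigma^0}\le D(\sigma^0\|\tau\otimes\Omega/\operatorname{Tr}\Omega)$ and (4):

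$$
\begin{aligned}
e^{I(F;B)_{\sigma^0}}
&\le\operatorname{Tr}\Omega\,\sum_a\operatorname{Tr}\big[\omega_a^0\,\Omega^{-1/2}\rho_a\Omega^{-1/2}\big]\\
&\le\operatorname{Tr}\Omega\,\sum_ag(\omega_a^0)\\
&\le(1+\eta+\kappa\zeta)\operatorname{Tr}\Omega .
\end{aligned}
$$

The last line follows by summing (8) over $a$. This proves (9).

*Application to codes.* Consider codes of rate $R$ with vanishing error and $I(S^nV;B^n)=o(n)$. Fano's inequality and data processing give $H(M|B^n)=o(n)$. Put $F_i=(M,B^{i-1})$. Since the $S_i$ are independent,

$$\sum_iI(S_i;F_iB_i)\le I(S^n;MB^n)\le I(S^n;B^n)+H(M|B^n)=o(n).\tag{10}$$

Let $\sigma_i^s$ be the state of $F_iB_i$ given $S_i=s$. It is an output of $\mathrm{id}\otimes\mathcal N^{(s)}$. Put $\zeta_i=\sum_s\|\sigma_i^s-\sigma_i^0\|_1$. By (10), Pinsker's inequality and $\min_sq(s)>0$, we have $\frac1n\sum_i\zeta_i\to0$.

The unconditional state of $F_iB_i$ is within $\zeta_i$ of $\sigma_i^0$ in trace norm. By the chain rule, the Alicki–Fannes–Winter inequality and (9),

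$$
\begin{aligned}
nR&\le I(M;B^n)+o(n)\le\sum_iI(F_i;B_i)+o(n)\\
&\le\sum_iI(F_i;B_i)_{\sigma_i^0}+o(n)\le n(\ln\operatorname{Tr}\Omega+\eta)+o(n).
\end{aligned}
$$

Letting $n\to\infty$ and then $\eta\to0$ proves (2).

#### 3. Comparison of the Two Radii

Let $\sigma$ attain the minimum defining $\chi=\chi(\mathcal O)$. Take $\omega\in\mathcal O$ and a unit vector $v$, and measure the projector onto $v$. Data processing and (5) give

$$\lambda\langle v|\omega|v\rangle\le\chi+(e^\lambda-1)\langle v|\sigma|v\rangle\qquad\text{for all }\lambda>0 .$$

Hence $(\chi\mathbb 1+(e^\lambda-1)\sigma)/\lambda$ dominates every state in $\mathcal O$. By (2),

$$\lambda e^{R_0}\le d\chi+e^\lambda-1 .$$

Taking $\lambda=R_0$ proves (3) when $R_0>0$. For $R_0=0$ there is nothing to prove.

### Part 2

Consider the channel of Example 1. The state $\pi$ is the average of all $|\psi_z\rangle\langle\psi_z|$, and it is also the output of every defective letter. Thus $\pi\in\mathcal O$, and the channel belongs to $\mathfrak E_d$.

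#### 1. Direct Part

Let $x=(x_1,\dots,x_K)$, with each $x_i\in\{\pm1\}^d$, and let $\circ$ denote coordinatewise multiplication. Given $s^K$, define

$$\mathcal D=\{z:\ x_i\circ z\in s_i\text{ for some }i\}.$$

Its measure is at most $Ke^{-6K}<9^{-2K}/4$. By Lemma 5, Alice can draw $z$ from a $2K$-wise uniform distribution that avoids $\mathcal D$. She sends $x_i\circ z$ at use $i$, and Bob receives

$$\sigma_x=\mathbb E_z\bigotimes_{i=1}^K|\psi_{x_i\circ z}\rangle\langle\psi_{x_i\circ z}| .$$

The entries of the operator being averaged are polynomials of degree at most $2K$ in $z$. Thus $\sigma_x$ equals the average over uniform $z$, and it does not depend on $s^K$.

Up to local sign changes, $\sigma_x$ is supported on the symmetric subspace, of dimension $\binom{d+K-1}{K}$. Its average over uniform $x$ is $\pi^{\otimes K}$. By Lemma 7 and $K\le d$, the rate $\ln(K/2e)$ is achievable with perfect masking. For $K=2$, the exact dimension gives the rate $\frac12\ln\frac{2d}{d+1}$.

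#### 2. Bound on the First Term

Let $\omega\in\mathcal O$, and let $W$ be Hermitian. The set of $z$ in the event (6) is a permitted defect set $s$. Since $\omega\in\mathcal O_s$, it is a mixture of $\pi$ and of states $|\psi_z\rangle\langle\psi_z|$ with $z\notin s$. Therefore

$$d\operatorname{Tr}(\omega W)-\operatorname{Tr}W\le c_0\big(\sqrt K\|W\|_2+K\|W\|\big).\tag{11}$$

Let $y_1,\dots,y_d$ be the eigenvalues of $d\omega$. Taking $W$ to be a rank-one projector gives $y_u\le1+2c_0K$ for all $u$. Consequently,

$$\chi_{\max}(\mathcal O)\le\ln(1+2c_0K).\tag{12}$$

Next, let $W$ have the same eigenvectors as $\omega$, with eigenvalues

$$w_u=\begin{cases}\ln y_u,&y_u\ge1,\\ y_u-1,&y_u<1.\end{cases}$$

The inequality $\ln y\le y-1$ gives, in both cases,

$$w_u^2\le(y_u-1)w_u,\qquad y_u\ln y_u-y_u+1\le(y_u-1)w_u .$$

The left side of (11) is $\alpha=\sum_u(y_u-1)w_u$. Thus $\|W\|_2^2\le\alpha$ and $d\,D(\omega\|\pi)\le\alpha$. Also $\|W\|\le\max\{1,\ln(1+2c_0K)\}$.

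Now (11) gives $\alpha\le c_0(\sqrt{K\alpha}+K\|W\|)$, so that $\alpha\le c_0^2K+2c_0K\|W\|$. We conclude that

$$\mathsf C_1(\mathcal N,0)=\chi(\mathcal O)\le\max_{\omega\in\mathcal O}D(\omega\|\pi)=O\!\left(\frac{K\ln2K}{d}\right).\tag{13}$$

Together with (2) and (12), this proves the claims in Example 1.

#### 3. Choice of Parameters

Given $R\in[1,\ln d]$, let $K=\lceil2e^{R+1}\rceil$, so that $K\le7e^R$. If $K\le d$, the direct part and (12)–(13) prove the claim.

If $K>d$, use a noiseless classical channel with $\lceil e^R\rceil\le d$ symbols and a trivial parameter. Both radii are then at most $R+1$, and $R+1\le2R\le14Re^R/d$. ∎

## Appendix C: Proof of Theorem 3

Set

$$\delta=1/b,\qquad r=8b^4,\qquad K=\lfloor d/(32b^5)\rfloor,\qquad Q=d^k .$$

If $K=0$, the claimed rate is zero, and a constant channel suffices. Assume $K\ge1$. Then $b,r,K\le d$, and $r\ge8k^2b^2$.

### 1. Channel Construction

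The parameter is uniform on a set $\mathcal S$ of size $Q^{10}$. Let $J=16d^{8K}|\mathcal S|^K$. The input alphabet is

$$\mathcal A=\mathcal S^K\times[J]\times[K]\times[d].$$

Our choices give $\ln|\mathcal A|+1\le32kK\ln d\le4Kb$, and hence

$$r(\ln|\mathcal A|+1)\le d.\tag{14}$$

Choose maps $h_1,\dots,h_K:[d]\to[r]$, any two of which agree on at most $2d/r$ points. For random maps, the Chernoff bound shows that this fails with probability at most $K^2e^{-d/(3r)}$. That is less than one by (14), since $|\mathcal A|\ge K^{10}$.

For a sign array $z\in\{\pm1\}^{[d]\times[r]}$, define

$$|\psi_i(z)\rangle=\frac1{\sqrt d}\sum_{u=1}^dz_{u,h_i(u)}|u\rangle .$$

For each $(t,j)\in\mathcal S^K\times[J]$, draw an independent uniform array $z_{t,j}$. We call $(t,j)$ a *seed*. To the letter $a=(t,j,i,x)$, assign the vector

$$|\phi_a\rangle=\mathsf Z^x|\psi_i(z_{t,j})\rangle ,$$

where $\mathsf Z$ is diagonal with the $d$ distinct $d$th roots of unity as its entries. Call $t_i$ the *colour* of $a$.

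Under parameter $s$, the channel overwrites the entry $t_i$ of its input by $s$ and outputs the vector of the resulting letter. Thus the available outputs are exactly the vectors of colour $s$. Averaging over $x$ gives $\pi$, so the channel belongs to $\mathfrak E_d$.

We show that the conclusions of the next two subsections hold together with positive probability.

### 2. Direct Part

Apply Lemma 6 with order $2K$, for which $\mu\le(rd)^{2K}\le d^{4K}$, and take a union bound over $t\in\mathcal S^K$. With probability at least $1/2$, each family $(z_{t,j})_{j\in[J]}$ supports a $2K$-wise uniform distribution.

Given $x\in[d]^K$ and the parameters $t=s^K$, Alice draws $j$ from this distribution. At use $i$ she sends $(t,j,i,x_i)$, which already has colour $s_i$. As in Appendix B, the output equals the corresponding average over a uniform array $z$, so it does not depend on $s^K$.

The vector $\bigotimes_i\mathsf Z^{x_i}|\psi_i(z)\rangle$ is a homogeneous polynomial of degree $K$ in $rd$ variables. The output therefore has rank at most $\binom{rd+K-1}{K}$. Its average over $x$ is $\pi^{\otimes K}$. By Lemma 7 and $K\ge d/(64b^5)$, perfect masking is possible at rate

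$$\ln\frac{K}{2er}\ge\ln d-9\ln b-8 .$$

### 3. Bound on the First $k$ Terms

A *test* is an operator $G$ on $B^k$ with $0\preceq G\preceq\mathbb 1$. Call a tuple $(a_1,\dots,a_k)$ *bad for $G$* if its colours are distinct and $|\Phi\rangle=\bigotimes_l|\phi_{a_l}\rangle$ satisfies

$$\langle\Phi|G|\Phi\rangle>\operatorname{Tr}G/Q+2\delta .$$

**Lemma 8.** A fixed tuple is bad for a fixed test with probability at most $e^{-\delta^2d/(8k)}$.

*Proof.* We may assume that the colours are distinct, and absorb the operators $\mathsf Z^x$ into $G$. Two letters that share a seed then have different indices $i$. Hence their vectors use at most $2d/r$ common signs.

Go through the vectors in order, and replace every previously used sign by a fresh one. This gives independent uniform sign states $\psi_1',\dots,\psi_k'$, with product $\Phi'$. Each vector changes in at most $2kd/r$ coordinates, so $\langle\Phi|\Phi'\rangle\ge1-4k^2/r$. The trace distance between the two product states is therefore at most $\sqrt{8k^2/r}\le\delta$.

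It remains to bound the probability that $Y=\langle\Phi'|G|\Phi'\rangle$ exceeds its mean $\operatorname{Tr}G/Q$ by more than $\delta$. Let $Y_l=\mathbb E[Y\mid\psi_1',\dots,\psi_l']$. Given the first $l-1$ vectors, there is a real matrix $0\preceq G_l\preceq\mathbb 1$ such that

$$dY_l=z^TG_lz,\qquad dY_{l-1}=\operatorname{Tr}G_l ,$$

where $z$ is the sign vector of $\psi_l'$.

We use the Gaussian comparison of [25]. For a standard Gaussian vector $\gamma$ and $0\le\lambda\le1/4$,

$$\mathbb Ee^{\lambda z^TG_lz}=\mathbb Ee^{\sqrt{2\lambda}\,\gamma^TG_l^{1/2}z}\le\mathbb Ee^{\lambda\gamma^TG_l\gamma}=\det(\mathbb 1-2\lambda G_l)^{-1/2}\le e^{\lambda\operatorname{Tr}G_l+2\lambda^2d}.$$

Iterating over $l$ gives $\mathbb Ee^{\lambda d(Y-\mathbb EY)}\le e^{2k\lambda^2d}$. Markov's inequality with $\lambda=\delta/(4k)$ completes the proof. ∎

*Bad tuples involve few colours.* Fix a $\delta$-net of the tests in operator norm, of size at most $(3b)^{Q^2}$. Put $\ell=\lceil Q^2\ln(3b)\rceil+2$, so that $\ell\le Q^3$.

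Tuples that use disjoint sets of seeds are independent. By Lemma 8 and (14), the probability that some test in the net has $\ell$ such bad tuples is at most

$$(3b)^{Q^2}\Big(|\mathcal A|^ke^{-\delta^2d/(8k)}\Big)^\ell\le(3b)^{Q^2}e^{-\ell}\le e^{-2}.$$

Since $\frac12+e^{-2}<1$, we can fix arrays for which this event does not occur and the direct part holds.

For each $G$ in the net, take a maximal family of bad tuples with disjoint sets of seeds, and mark all their seeds. At most $k\ell$ seeds are marked, and every bad tuple uses one of them.

Let $\mathcal T_G$ be the set of entries of $t$, over all marked seeds $(t,j)$. Then $|\mathcal T_G|\le k\ell K\le Q^5$. Let $\mathcal E_G\subset\mathcal S^k$ consist of the sequences with a repeated entry or an entry in $\mathcal T_G$. No tuple with colour sequence outside $\mathcal E_G$ is bad for $G$, and

$$q^k(\mathcal E_G)\le\frac{k^2+kQ^5}{Q^{10}}\le\frac{\delta}{Q^2}.\tag{15}$$

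*The entropy bound.* Consider any joint distribution of the parameters and inputs over $k$ uses. Let $P$ be its marginal on $\mathcal S^k$, and let $\sigma$ be the resulting output state.

Choose $G$ in the net within $\delta$ of the projector onto the positive part of $\sigma-\pi^{\otimes k}$. Then

$$\operatorname{Tr}(\sigma-\pi^{\otimes k})_+\le\operatorname{Tr}G(\sigma-\pi^{\otimes k})+2\delta\le P(\mathcal E_G)+4\delta .$$

By convexity, $y\ln(Qy)\le2(y-1/Q)_+\ln Q$ for $y\in[0,1]$. Sum this over the eigenvalues of $\sigma$, and apply (5) with $\lambda=2\ln Q$, followed by (15):

$$
\begin{aligned}
D(\sigma\|\pi^{\otimes k})
&\le2P(\mathcal E_G)\ln Q+8\delta\ln Q\\
&\le D(P\|q^k)+\delta+8\delta k\ln d\\
&\le D(P\|q^k)+\varepsilon .
\end{aligned}\tag{16}
$$

Finally, consider any auxiliary variable $X$ in (1). Apply (16) to the conditional distribution given each $X=x$, with parameter marginal $P^x$ and output $\sigma^x$. We obtain

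$$I(X;B^k)\le\sum_xp(x)D(\sigma^x\|\pi^{\otimes k})\le\sum_xp(x)D(P^x\|q^k)+\varepsilon=I(X;S^k)+\varepsilon .$$

Thus $k\,\mathsf C_k(\mathcal N,\infty)\le\varepsilon$. For $j<k$, a $j$-letter choice can be extended by constant inputs without decreasing the objective. Hence $j\,\mathsf C_j(\mathcal N,\infty)\le\varepsilon$ as well. ∎
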